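# Unmeasured confounding of many associations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounding interval uses two coefficients of determination to bound the bias of one regression slope. We show that when many exposures and many outcomes are studied together, the same two bounds can determine the bias, up to an average error that is a vanishing fraction of the width of the interval. No instrument or factor model is needed, and the number of confounders is unrestricted. We find exactly when such recovery is stable. The only obstruction is a system of disjoint blocks, each a group of exposures acting on a group of outcomes. When the null pairs are known, a block obstructs only if it is nearly full of effects. When they are unknown and the most parsimonious explanation is chosen, by a semidefinite program, the threshold is one half. The proof rests on a structure theorem for real matrices of bounded factorization norm. We give error bounds with matching or nearly matching lower bounds, and a worked example.

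## 1. Introduction

Knaeble, Osting and Abramson (2020) express an adjusted slope through three parameters. Two are the coefficients of determination of an unmeasured set $w$ for the exposure and for the outcome. The third is the correlation between the two vectors of fitted values. Bounds on these parameters give a *confounding interval*. Cinelli and Hazlett (2020) and Chernozhukov et al. (2022) give related bounds. The third parameter is hard to judge, and when it is left in $[-1,1]$ the interval for a weak association contains zero at every sample size. In this paper we ask when the third parameter can be learned from other associations in the same population.

Consider exposures $x_1,\dots,x_d$ and outcomes $y_1,\dots,y_k$, standardized to variance one, and the least-squares models
$$y_j=\beta_{0,ij}+\beta_{ij}x_i+\alpha_{ij}^t w+\varepsilon_{ij}.$$
The unmeasured set $w=\{w_1,\dots,w_p\}$ is common to all pairs, and $p$ is arbitrary. Let $\hat x_i$ and $\hat y_j$ be the fitted values from regression on $w$. We assume
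$$R^2_{wx_i}\le u_x^2<1,\qquad R^2_{wy_j}\le u_y^2<1\qquad\text{for all } i,j,\tag{1}$$
and we write $g=u_xu_y>0$. Proposition 1.1 of Knaeble et al. states that
$$b_{ij}:=(1-R^2_{wx_i})\,\beta_{ij}=\rho_{x_iy_j}-R_{wx_i}R_{wy_j}\rho_{\hat x_i\hat y_j}.\tag{2}$$
We call $b_{ij}$ the *effect*. It has the sign of $\beta_{ij}$, and it differs from $\beta_{ij}$ by a factor in $[1-u_x^2,1]$. Causal interpretation requires $w$ to be admissible. Put $A=(\rho_{x_iy_j})$ and $B=(b_{ij})$. One pair at a time, (2) gives the interval $\rho_{x_iy_j}\pm g$.

The *factorization norm* $\gamma_2(M)$ of a matrix is the minimum of $\max_i|a_i|\max_j|v_j|$ over all representations $M_{ij}=\langle a_i,v_j\rangle$ by Euclidean vectors of any dimension.

**Proposition 1.1.** *Under (1), $\gamma_2(A-B)\le g$. Conversely, suppose that $\gamma_2(A-B)\le g$ and $\|B\|_{\rm op}+\max(du_x^2,ku_y^2)<1$. Then there are jointly normal $(x,y,w)$ satisfying (1), with effects $B$, for which $(x,y)$ has covariance matrix $\begin{pmatrix}I&A\\A^t&I\end{pmatrix}$.*

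A proof is given in Appendix A. The proposition limits how the correlations $\rho_{\hat x_i\hat y_j}$ can vary together. Our main result, Proposition 2.1, says exactly which patterns of effects can be recovered from this limitation. It also covers a categorical treatment with heterogeneous effects, where $g$ is supplied by overlap (Section 4.2).

Earlier methods that use several exposures or outcomes restrict the complexity of $w$. Identification from negative controls requires a rank or completeness condition (Miao, Geng and Tchetgen Tchetgen 2018). The majority rules of Wang et al. (2017) and Miao et al. (2023), and the sensitivity analysis of Zheng, D'Amour and Franks (2021), use a latent factor model. Exact separation of a sparse matrix from a confounding matrix requires the latter to be incoherent and of low rank (Chandrasekaran et al. 2011; Candès et al. 2011). Agarwal, Negahban and Wainwright (2012) relax those conditions, but their bound retains an error of order $g$ per effect, which is the order of the single-pair interval. For randomly placed entries, the bounds of Srebro and Shraibman (2005) apply without a rank condition, and we use them in Proposition 2.5(b). Our main result assumes neither low rank nor random placement.

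The closest mathematical work concerns Boolean matrices of bounded factorization norm. Balla, Hambardzumyan and Tomon (2025) find large constant submatrices in them. Goh and Hatami (2025a) show that a constant fraction of their ones lie in disjoint all-ones blocks. We need a statement about real matrices that accounts for almost all large entries, since otherwise the threshold one half is lost. Proposition 2.3 provides it.

The results are stated in Section 2 and proved in the appendices. Section 3 gives an example, and Section 4 discusses scope and limitations.

## 2. Methods

A matrix $B$ is *feasible* for $A$ if $\gamma_2(A-B)\le g$. Equivalently, $A-B$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries obey the bounds in (1). Write $\|B\|_1=\sum_{ij}|b_{ij}|$.

A *pattern* is a nonempty set $S$ of pairs $(i,j)$, thought of as the pairs that may have an effect. Let
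$$m=|S|,\qquad \tau(B)=\sum_{(i,j)\notin S}|b_{ij}|.$$
Thus $\tau(B)=0$ when the other pairs are exactly null. If $S$ is known, the pairs outside it are negative controls, and we estimate $B$ by a feasible matrix minimizing $\tau$. If $S$ is unknown, we use
$$\hat B\in\operatorname{argmin}\{\|B\|_1:\ \gamma_2(A-B)\le g\}.\tag{3}$$
Both estimates are computed by semidefinite programming.

A *block* is a set $I\times J$ of pairs. Its *density* is the proportion of its pairs that lie in $S$. A *block system* $Q$ is a union of blocks, no two of which share a row or a column. Its indicator matrix satisfies $\gamma_2(1_Q)\le1$, as is seen by giving each block its own coordinate. One confounder per block can therefore create a bias of $g$ throughout $Q$ and no bias elsewhere. For $0<\theta<1$ define
$$s_\theta(S)=\max\Big\{\frac{|S\cap Q|}{m}:\ Q\text{ is a block system whose blocks all have density at least }\theta\Big\}.$$

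Consider any sequence of patterns $S_\nu$, in arrays of any sizes. By *stable recovery* we mean that
$$\|\hat B-B\|_1\le \eta_\nu\, g\,|S_\nu|+C_0\,\tau(B)\tag{4}$$
for some constant $C_0$ and some sequence $\eta_\nu\to0$. The left side sums over all $dk$ pairs, including the null ones.

**Proposition 2.1.**

*(a) There exist estimators $\hat B$, depending on $A$ and $S_\nu$, that satisfy (4) for every $A$ and every feasible $B$ if and only if $s_\theta(S_\nu)\to0$ for some $\theta<1$.*

*(b) Inequality (4) holds for every $A$ and all feasible $B,\hat B$ with $\|\hat B\|_1\le\|B\|_1$ if and only if $s_\theta(S_\nu)\to0$ for some $\theta<1/2$. In that case the estimate (3), which does not use $S_\nu$, achieves stable recovery.*

The proof is in Appendix B. Recovery yields shorter confounding intervals. If $\|\hat B-B\|_1\le\eta gm$, then the intervals
$$\hat b_{ij}\pm g\sqrt\eta$$
contain $b_{ij}$ for all but $m\sqrt\eta$ of the $dk$ pairs. If the nonzero effects exceed $2g\sqrt\eta$ in magnitude, these intervals classify all but $m\sqrt\eta$ pairs correctly as positive, null or negative.

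Sufficiency follows from a bound for each finite array, proved in Appendix C.

**Proposition 2.2.** *There is an absolute constant $C$ with the following property. Let $B$ and $B'$ be feasible for the same $A$, let $S$ be any pattern, and put $\ell=3+\log(1/s_\theta(S))$.*

*(a) If $\theta<1$ and $\tau(B')\le\tau(B)$, then*
$$\|B'-B\|_1\le\frac{C}{1-\theta}\Big(gm\sqrt{\frac{\log\ell}{\ell}}+\tau(B)\Big).$$

*(b) If $\theta<1/2$ and $\|B'\|_1\le\|B\|_1$, then the same bound holds with $1-2\theta$ in place of $1-\theta$.*

The bound does not involve $d$, $k$ or $p$, and it places no limit on the number of effects in a row or column. The reason is that confounding of any dimension resembles a bounded combination of block systems. Write $\|D\|_F^2=\sum_{ij}D_{ij}^2$.

**Proposition 2.3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\gamma_2(D)\le1$ and $0<\epsilon\le1/2$. Then there is a matrix $Z=\sum_Q\lambda_Q1_Q$ with entries in $[0,1]$, where the $Q$ are block systems, $\lambda_Q\ge0$, and*
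$$\sum_Q\lambda_Q\le W(\epsilon):=\exp\big(C_1\epsilon^{-2}\log(1/\epsilon)\big),$$
*such that $|D_{ij}|-2\epsilon\le Z_{ij}\le|D_{ij}|$ for all but at most $\epsilon\|D\|_F^2$ pairs.*

The proof is in Appendix D. The exceptional set is measured against $\|D\|_F^2$. A standard regularity lemma would allow $\epsilon dk$ exceptions, and these could include every effect in a sparse array.

The next proposition, proved in Appendix E, shows that no estimator can raise the threshold one half. It also shows that the rate in Proposition 2.2(b) is sharp up to the factor $\sqrt{\log\ell}$.

**Proposition 2.4.**

*(a) There are patterns $S$ in $d\times d$ arrays, $d\to\infty$, such that $s_\theta(S)\to0$ and $s_\theta(S^c)\to0$ for every $\theta>1/2$, and such that every estimator based on $A$ has error at least $gd^2/2$ for some feasible $B$ supported on $S$ or on $S^c$.*

*(b) There are $\theta<1/2$, $c>0$, and examples with $\ell$ arbitrarily large, in which $B,B'$ are feasible, $\tau(B)=0$, $\|B'\|_1\le\|B\|_1$, and $\|B'-B\|_1\ge c\,gm/\sqrt\ell$.*

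Many patterns allow much faster recovery. Let $N_4$ count the quadruples $(i,i',j,j')$, with repetition allowed, for which $\{i,i'\}\times\{j,j'\}\subset S$. Put
$$\chi=dk\,N_4/m^3.$$
For example, suppose every exposure affects $r$ outcomes, every outcome is affected by $r'$ exposures, and two exposures share at most $h$ outcomes. Then $N_4\le d(r^2+hrr')$, so $\chi\le1/r'+h/r$.

**Proposition 2.5.** *Let $\hat B$ be given by (3), and let $B$ be feasible and vanish outside $S$.*

*(a) For every pattern, $\|\hat B-B\|_1\le4gm(2\chi)^{1/3}$. For each $f\in(0,1)$ there are patterns with $\chi\to f^3$ on which every estimator has worst-case error at least $(1-o(1))\,gm\chi^{1/3}$.*

*(b) Suppose pairs enter $S$ independently, with probabilities $q_{ij}\le\theta<1/2$, and let $\bar m=\sum q_{ij}$. Then, for an absolute constant $C$,*
$$\mathbb E\sup\|\hat B-B\|_1\le\frac{Cg\sqrt{\bar m(d+k)}}{1-2\theta},$$
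*where the supremum is over all $A$ and $B$, chosen after $S$ is drawn.*

*(c) If $S$ has $r_i$ pairs in row $i$, every estimator has worst-case error at least $g\sum_i\sqrt{r_i}$. The same holds for columns.*

The proof is in Appendix F. The lower bounds hold even when $S$ is known. For a square array with effects placed uniformly at random, about $r\ge1$ per exposure, parts (b) and (c) show that the optimal error per effect has order $g/\sqrt r$.

## 3. Application

We compare two hypothetical studies. In each, every exposure has correlation $0.03$ with 26 outcomes and correlation zero with the others. Suppose that $w$ explains at most $4\%$ of the variance of any variable, so that $g=0.04$. Taken alone, each nonzero association has the confounding interval $[-0.01,0.07]$, which contains zero.

In the first study $d=k=650$, and the associations fill 25 disjoint blocks of size $26\times26$. Twenty-five confounders, each explaining $3\%$ of the variance of the variables in its block, account for all of them. The joint analysis cannot exclude $B=0$.

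In the second study $d=k=651$, and any two exposures share exactly one associated outcome. The indicator $P$ of the associations is the incidence matrix of a projective plane of order 25. With $E$ the matrix of ones, $PP^t=25I+E$, so $X=P-\frac{26}{651}E$ has operator norm 5. The nuclear norm of any matrix satisfies
$$\|M\|_*\le\sqrt{dk}\,\gamma_2(M),\tag{5}$$
because it is at most the product of the Frobenius norms of two factors. Every feasible $B$ therefore has
$$|\langle X,A-B\rangle|\le5\cdot651\cdot0.04=130.2.$$
For any $M$, the number $\langle X,M\rangle$ is $26\cdot625$ times the difference between the mean of $M$ on the pattern and its mean off the pattern. Hence
$$\text{mean effect on the pattern}-\text{mean effect off the pattern}\in[0.0219,\ 0.0381].$$
This interval is about one fifth as wide as the single-pair interval, and it excludes zero. It uses only (1), and it allows any number of confounders. The two studies have associations of the same strength and the same number per variable. They differ in how the associations are arranged.

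## 4. Discussion

Bounds on coefficients of determination carry much more information about an array of associations than about a single one. We describe some consequences and limitations.

### 4.1. Specificity

Hill (1965) listed specificity of association among the signs of causation. When the number of confounders is unrestricted, a one-to-one pattern offers no protection, since it is a block system. The patterns that resist confounding are those in which each exposure has many effects and different exposures have different profiles of effects. Proposition 2.1 makes this distinction exact.

### 4.2. Categorical predictors

Let $x\in\{0,1,\dots,d\}$ be a treatment with reference level $0$, and let $y_j(i)$ be potential outcomes. Suppose $y_j(0)$ is independent of $x$ given $w$. Suppose also that the law of $w$ in arm $i$ has density $L_i$ relative to its law in arm $0$. Put $\mu_j=\mathbb E[y_j(0)\mid w]$ and
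$$A_{ij}=\mathbb E[y_j\mid x=i]-\mathbb E[y_j\mid x=0],\qquad b_{ij}=\mathbb E[y_j(i)-y_j(0)\mid x=i].$$
Then
$$A_{ij}-b_{ij}=\mathbb E[\mu_j\mid x=i]-\mathbb E[\mu_j\mid x=0]=\operatorname{Cov}(L_i,\mu_j\mid x=0),$$
an inner-product formula of the kind used by Chernozhukov et al. (2022). Thus $\gamma_2(A-B)\le g$ with $g=\max_i\operatorname{sd}(L_i)\max_j\operatorname{sd}(\mu_j)$, the standard deviations being taken in arm $0$. For binary outcomes the second factor is at most $1/2$, so a bound on overlap suffices. Our error bounds then apply to the effects of treatment on the treated, without linearity or homogeneity.

### 4.3. Checking the pattern

Proposition 2.2(a) may be applied with $S$ equal to the support of the estimate (3). If that support has few dense blocks, the estimate can be badly wrong only when effects of comparable total size lie outside it. The condition can be checked by counting, because $s_\theta^3\le\chi/\theta^2$ (Appendix F).

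### 4.4. Sampling error

A matrix with entries at most $\delta$ in magnitude has factorization norm at most $\delta\sqrt{\min(d,k)}$. Given simultaneous confidence limits of half-width $\delta$ for the entries of $A$, we may add this amount to $g$. The error bounds then hold on the event that the limits cover.

### 4.5. Limitations

The guarantees concern total error. A particular pair can always have a confounder of its own. The bounds (1) must hold for all confounders together. Correlations themselves satisfy $\gamma_2(A)\le1$, so on that scale the results are informative mainly for weak associations and small $g$. Section 4.2 has no such restriction.

Our lower bounds concern methods based on $A$. When $u_x$ and $u_y$ are small enough, Proposition 1.1 extends them to methods that use the whole distribution of $(x,y)$. Necessity in Proposition 2.1(b) refers to the parsimony criterion, while Proposition 2.4(a) covers all estimators. The constant in Proposition 2.2 is large, and we do not know whether the factor $\sqrt{\log\ell}$ is needed.

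## Appendix A. Proof of Proposition 1.1

By (2), $A_{ij}-b_{ij}=\operatorname{Cov}(\hat x_i,\hat y_j)$. The centered fitted values have standard deviations at most $u_x$ and $u_y$, so $\gamma_2(A-B)\le g$.

Conversely, write $A_{ij}-b_{ij}=\langle a_i,v_j\rangle$ with $|a_i|\le u_x$ and $|v_j|\le u_y$. Let $w$ be standard normal, and put $\hat x_i=\langle a_i,w\rangle$ and $\hat y_j=\langle v_j,w\rangle$. Their covariance matrices $C_x$ and $C_y$ have operator norms at most $du_x^2$ and $ku_y^2$. Hence
$$\begin{pmatrix}I-C_x&B\\B^t&I-C_y\end{pmatrix}$$
is positive definite. Add to $(\hat x,\hat y)$ normal residuals with this covariance, independent of $w$. $\square$

## Appendix B. Proof of Proposition 2.1

Sufficiency follows from Proposition 2.2. For (a), take a feasible matrix minimizing $\tau$.

For necessity in (a), choose $\theta\in(0,1)$ with $C_0(1-\theta)\le1/2$, and let $Q$ attain $s_\theta(S_\nu)$. Both $0$ and $g1_Q$ are feasible for $A=0$, and $\tau(g1_Q)\le g(1-\theta)|Q|$. Apply (4) to each and use the triangle inequality:
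$$g|Q|\le2\eta_\nu gm+g|Q|/2.$$
Thus $s_\theta(S_\nu)\le|Q|/m\le4\eta_\nu$.

For necessity in (b), choose $\theta\in(0,1/2)$ with $C_0(1-2\theta)\le1/2$, and let $Q$ attain $s_\theta(S_\nu)$. Let $B$ equal $g$ on $Q\cap S_\nu$, equal $g(1-2\theta)$ on $Q\setminus S_\nu$, and vanish elsewhere. The mean of $B/g$ over $Q$ is at least
$$\theta+(1-\theta)(1-2\theta)=\tfrac12+2(\theta-\tfrac12)^2\ge\tfrac12.$$
Therefore $\hat B=B-g1_Q$ has $\|\hat B\|_1\le\|B\|_1$. Both matrices are feasible for $A=B$, and $\tau(B)\le g(1-2\theta)|Q|$. Now (4) gives $g|Q|\le\eta_\nu gm+g|Q|/2$, so $s_\theta(S_\nu)\le2\eta_\nu$. $\square$

## Appendix C. Proof of Proposition 2.2

Put $D=(B'-B)/(2g)$, $\tau=\tau(B)$ and $s=s_\theta(S)$. Then $\gamma_2(D)\le1$. In particular $|D_{ij}|\le1$ and $\|D\|_F^2\le\|D\|_1$.

In case (a), $\sum_{S^c}|D_{ij}|\le\tau/g$. In case (b), the triangle inequality gives
$$\|B\|_1\ge\|B'\|_1\ge(\|B\|_1-\tau)-2g\sum_S|D_{ij}|+2g\sum_{S^c}|D_{ij}|-\tau.$$
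This is the usual null space argument of compressed sensing (Cohen, Dahmen and DeVore 2009). With $\kappa=1$ in case (a) and $\kappa=2$ in case (b), we obtain
$$\|D\|_1\le\kappa\sum_S|D_{ij}|+\tau/g\le2m+\tau/g.\tag{6}$$

Every block system satisfies $|S\cap Q|-\theta|Q|\le sm$, because blocks of density below $\theta$ contribute negatively. Take $Z$ from Proposition 2.3, with $W=W(\epsilon)$. Then $\sum_SZ_{ij}\le\theta\|Z\|_1+Wsm$. Also
$$\sum_S|D_{ij}|\le\sum_SZ_{ij}+2\epsilon m+\epsilon\|D\|_1,\qquad\|Z\|_1\le(1+\epsilon)\|D\|_1.$$
By (6), $2\epsilon\|D\|_1\le4\epsilon m+\tau/g$. Together these give
$$\sum_S|D_{ij}|\le\theta\|D\|_1+(6\epsilon+Ws)m+\tau/g.$$
Substituting in the first inequality of (6), we find
$$(1-\kappa\theta)\|D\|_1\le2(6\epsilon+Ws)m+3\tau/g.\tag{7}$$

Take $\epsilon=\sqrt{C_1\log\ell/\ell}$. If $\epsilon>1/2$, the proposition follows directly from (6). Otherwise $\log(1/\epsilon)\le\frac12\log\ell$, so $W\le e^{\ell/2}$. Since $s=e^{3-\ell}$, we have $Ws\le e^{3-\ell/2}\le e^3\epsilon$, and (7) gives the result. $\square$

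## Appendix D. Proof of Proposition 2.3

We group rows greedily and subtract means to shorten their vectors, an idea used for integer matrices by Goh and Hatami (2025b). Here the groups are chosen so that each subtraction is also an orthogonal projection. This keeps control of the Frobenius norm, and no integrality is needed. The last step uses the standard random hyperplane and hashing techniques of one-way communication (see Kremer, Nisan and Ron 1999).

Write $D_{ij}=\langle a_i,v_j\rangle$ with $|a_i|,|v_j|\le1$, and put $T=\|D\|_F^2$.

**Step 1: choosing a group.** Suppose $z_1,\dots,z_n$ and $v$ have length at most one, and $\langle z_i,v\rangle\ge\epsilon$ for all $i$. We claim that there is a set $I$ of at least $\epsilon^4n$ indices whose mean $\bar z$ satisfies
$$|z_i-\bar z|^2\le|z_i|^2-\epsilon^2/2\qquad\text{for every }i\in I.\tag{8}$$

Choose a nonempty $I$ maximizing $|\sum_Iz_i|/|I|^{3/4}=|I|^{1/4}|\bar z|$. The maximum is at least $\epsilon n^{1/4}$, so $|\bar z|\ge\epsilon$ and $|I|\ge\epsilon^4n$. Let $h=|I|$ and $i\in I$. By maximality,
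$$h|\bar z|-\frac{\langle z_i,\bar z\rangle}{|\bar z|}\le|h\bar z-z_i|\le h|\bar z|(1-1/h)^{3/4}\le h|\bar z|-\tfrac34|\bar z|.$$
These inequalities also hold when $h=1$. Thus $\langle z_i,\bar z\rangle\ge\frac34|\bar z|^2$, which gives (8).

**Step 2: rounds of subtraction.** Start with $a_i^1=a_i$. In round $t$ let
$$D^t_{ij}=\langle a_i^t,v_j\rangle,\qquad F_t=\{(i,j):|D^t_{ij}|\ge\epsilon\}.$$
Place in a pool every row that meets $F_t$. While the pool is nonempty, choose a column $j$ with the largest number $n$ of $F_t$-entries in pool rows. At least $n/2$ of these entries have the same sign. Apply Step 1 to their rows, with $v=\pm v_j$, and remove the resulting *group* $I$ from the pool. By the choice of column,
$$\text{just before } I \text{ is removed, every column has at most } 2|I|/\epsilon^4 \text{ entries of } F_t \text{ in pool rows.}\tag{9}$$
When the pool is empty, subtract from each grouped vector the mean of its group. Leave the other vectors unchanged. This defines $a_i^{t+1}$.

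A row that misses $F_t$ never changes again. A row that meets $F_t$ loses at least $\epsilon^2/2$ in squared length. Hence $F_{K+1}=\emptyset$ for $K=\lfloor2/\epsilon^2\rfloor$.

A *cell* of round $t$ is a set $I\times\{j\}$, where $I$ is a group of that round. On each cell, $P^t=D^t-D^{t+1}$ equals the mean of $D^t$ over the cell, and it vanishes off the cells. It is therefore an orthogonal projection of $D^t$, so
$$\sum_t\|P^t\|_F^2\le T,\qquad\|D^t\|_F^2\le T,\qquad|F_t|\le T/\epsilon^2.\tag{10}$$

**Step 3: short lists cover the large entries.** Put $\delta=\epsilon^7/16$ and $L=\lceil256\epsilon^{-16}\rceil$. Call a cell of round $t$ *heavy* if $|P^t|\ge\epsilon^3/2$ on it. Call it *dense* if a proportion at least $\delta$ of it lies in $F_t$. By (10), the heavy cells of all rounds have total size at most $4T/\epsilon^6$.

For each round $t$ and column $j$, list in order of formation the first $L$ groups whose cell in column $j$ is heavy and dense. If there are fewer, list them all. Let $U$ be the union of the listed cells. Then
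$$|U|\le4T/\epsilon^6.\tag{11}$$
We claim that $U$ contains all but $\epsilon T/2$ of the pairs with $|D_{ij}|\ge2\epsilon$.

Follow such a pair until its value first falls below $\epsilon$ in magnitude. This takes at most $K$ rounds, and the value changes by more than $\epsilon$. So in some round $t$ the pair lies in $F_t$ and has $|P^t_{ij}|\ge\epsilon/K\ge\epsilon^3/2$. Its cell in that round is heavy. If the pair is outside $U$, this cell either is not dense or comes after a full list.

Pairs of the first kind number at most $\delta\cdot4T/\epsilon^6=\epsilon T/4$.

For the second kind, (9) shows that each dense cell removes a proportion at least $\delta\epsilon^4/2=\epsilon^{11}/32$ of the $F_t$-entries of its column that remain in the pool. After $L$ such cells, the proportion remaining is at most $\exp(-L\epsilon^{11}/32)\le\epsilon^5/8$. Summing over columns and rounds and using (10), we find at most $K(T/\epsilon^2)\epsilon^5/8\le\epsilon T/4$ pairs. The claim follows.

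**Step 4: labels.** We give each row a random label with two parts.

For the first part, extend the original $a_i$ and $v_j$ to unit vectors, using one new coordinate for rows and another for columns. Record the signs of their inner products with
$$n_0=\big\lceil\tfrac{\pi^2}{2}\epsilon^{-2}\log(2/\delta)\big\rceil$$
independent standard normal vectors. Row $i$ and column $j$ disagree on each sign with probability $\arccos(D_{ij})/\pi$. Let $\hat p_{ij}$ be the observed proportion of disagreements, and put $\tilde D_{ij}=\cos(\pi\hat p_{ij})$. Hoeffding's inequality gives
$$\mathbb P(|\tilde D_{ij}-D_{ij}|>\epsilon)\le\delta.$$

For the second part, give every group of every round an independent uniform color from $\{1,\dots,H\}$, where $H=\lceil KL/\delta\rceil$. In each round a row takes the color of its group, or color $0$ if it has no group. The *label* of a row consists of its $n_0$ signs and its $K$ colors.

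Say that round $t$ *matches* $(i,j)$ if the color of row $i$ in that round is the color of some group on that round's list for $j$. Both $\tilde D_{ij}$ and the set of matching rounds depend on $i$ only through its label. Let $U'\subset U$ consist of the pairs $(i,j)$ such that, in their first matching round, row $i$ actually belongs to a group listed for $j$. A pair in $U$ can miss $U'$ only if distinct groups share a color in a round before the one in which the pair is first listed. This has probability at most $KL/H\le\delta$.

Define
$$Z_{ij}=1_{U'}(i,j)\,\max(|\tilde D_{ij}|-\epsilon,0).$$
Call a pair in $U$ *bad* if it misses $U'$ or has $|\tilde D_{ij}-D_{ij}|>\epsilon$. By (11), the expected number of bad pairs is at most $2\delta|U|\le\epsilon T/2$. Fix an outcome with at most this many.

Every other pair in $U$ satisfies $|D_{ij}|-2\epsilon\le Z_{ij}\le|D_{ij}|$. Outside $U$ we have $Z_{ij}=0$, so the same inequalities hold apart from the $\epsilon T/2$ pairs of Step 3. There are at most $\epsilon T$ exceptions in all.

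**Step 5: the block systems.** Fix a label $\omega$, a round $t$, and a position $l\le L$. For each group $I$ of round $t$, form the following block. Its rows are those of $I$ with label $\omega$. Its columns are those whose first matching round with $\omega$ is $t$, and whose $l$th listed group in round $t$ is $I$.

Different groups give disjoint rows and disjoint columns, so these blocks form a block system $Q_{\omega,t,l}$. The systems $Q_{\omega,t,l}$ partition $U'$. On each of them, $Z_{ij}$ is a function of $j$ alone, with values in $[0,1]$. Its upper level sets there are obtained by deleting columns, so they are block systems too. The restriction of $Z$ to $Q_{\omega,t,l}$ is thus a nonnegative combination of block systems with total weight at most one.

The total weight is at most $2^{n_0}(H+1)^KKL$, whose logarithm is at most $C_1\epsilon^{-2}\log(1/\epsilon)$. $\square$

## Appendix E. Proof of Proposition 2.4

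We use two facts about $d\times d$ arrays. First, suppose pairs enter $S$ independently with probabilities $q_{ij}$. By Hoeffding's inequality and a union bound over $4^d$ blocks, with probability tending to one every block $R$ satisfies
$$\Big||S\cap R|-\sum_Rq_{ij}\Big|\le d^{3/2}.\tag{12}$$
Second, a block system whose blocks have at most $\alpha$ pairs has at most $d\sqrt\alpha$ pairs, since $|I||J|\le\sqrt\alpha\,(|I|+|J|)/2$.

**Part (a).** Take $q_{ij}=1/2$ and fix $S$ satisfying (12). For $\theta>1/2$, a block of density at least $\theta$ for $S$ or for $S^c$ has $O(d^{3/2})$ pairs. Hence $s_\theta(S)$ and $s_\theta(S^c)$ are $O(d^{-1/4})$. The matrices $g1_S$ and $-g1_{S^c}$ are both feasible for $A=g1_S$, and they are at distance $gd^2$.

**Part (b).** The argument is modeled on the gap-Hamming lower bound of Chakrabarti and Regev (2012). For standard normal $z$ put
$$\kappa=-\frac{\mathbb E[|z|\cos\omega z]}{\mathbb E|z|}=-\int_0^\infty te^{-t^2/2}\cos\omega t\,dt.$$
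Two integrations by parts show that $\kappa\sim\omega^{-2}$ as $\omega\to\infty$. Fix $\omega$ with $8e^{-\omega^2/4}\le\kappa\le1$. Define
$$\lambda=\frac1{2+3\kappa/2},\qquad q(z)=\lambda(1-\cos\omega z)\in[0,1],\qquad\theta_0=\lambda(1+\kappa/2)<\tfrac12.$$
Then
$$\mathbb E[q(z)|z|]=\lambda(1+\kappa)\,\mathbb E|z|>\tfrac12\mathbb E|z|.\tag{13}$$
Fix $\theta\in(\theta_0,1/2)$. Below, $c$ and $C$ denote positive constants that do not depend on $p$ or $d$.

Let $\mu$ be standard normal measure on $\mathbb R^p$, and let $\sigma$ be uniform measure on the unit sphere. We claim that for all measurable $I$ and $J$,
$$\int_{I\times J}\big(q(\langle a,v\rangle)-\theta_0\big)\,d\mu(a)\,d\sigma(v)\le Ce^{-cp}.\tag{14}$$
Let $J'$ be the set of $v$ for which the integral over $I$ is positive. The left side is at most $\mu(I)\sigma(J')$.

By concentration on the sphere, the vectors whose squared projection on a given subspace of dimension at most $p/8$ exceeds $1/2$ have measure at most $2e^{-cp}$. If $\sigma(J')\le2e^{-cp}$, the claim holds. Otherwise we can choose $v_1,\dots,v_n\in J'$, with $n=\lfloor p/8\rfloor$, each at squared distance at least $1/2$ from the span of its predecessors. Put
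$$Y(a)=-\frac1n\sum_{l=1}^n\cos(\omega\langle a,v_l\rangle).$$
Given the earlier inner products, $\langle a,v_l\rangle$ is normal with variance at least $1/2$. The conditional mean of each cosine is therefore at most $e^{-\omega^2/4}\le\kappa/8$ in magnitude. Azuma's inequality gives $\mu(Y>\kappa/4)\le e^{-cn}$. By the definition of $J'$, we have $\int_IY\,d\mu>\kappa\mu(I)/2$. Since $Y\le1$, it follows that $\mu(I)\le(4/\kappa)e^{-cn}$. This proves (14).

Let
$$f(a,v)=\frac{\langle a,v\rangle}{2\sqrt p}\,1\{|a|\le2\sqrt p\}.$$
For large $p$, (13) gives $\mathbb E[q|f|]>\frac12\mathbb E|f|\ge c/\sqrt p$. Partition each of the two spaces into $d$ sets of equal measure, along refining sequences that generate the Borel sets. Let $D_{ij}$ and $q_{ij}$ be the averages of $f$ and $q$ over products of these sets. These step functions converge in $L^1$ as $d\to\infty$. Each $D_{ij}$ is an inner product of averaged vectors of length at most one, so $\gamma_2(D)\le1$.

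Draw $S$ with probabilities $q_{ij}$. For $d$ large relative to $p$, with positive probability (12) holds and
$$m\ge cd^2,\qquad\sum_S|D_{ij}|>\tfrac12\|D\|_1\ge cd^2/\sqrt p.$$
By (12) and (14), a block of density at least $\theta$ has at most $Ce^{-cp}d^2$ pairs. The second fact above gives $s_\theta(S)\le Ce^{-cp/2}$, so $\ell\ge cp$ for large $p$.

Finally, let $A=B$ equal $gD$ on $S$ and zero elsewhere, and put $B'=B-gD$. Both are feasible, $\|B'\|_1\le\|B\|_1$, and $\|B'-B\|_1\ge c\,gm/\sqrt\ell$. $\square$

## Appendix F. Proof of Proposition 2.5

Put $D=(\hat B-B)/(2g)$ and $V=\sum_S|D_{ij}|$. By (6), $\|D\|_F^2\le\|D\|_1\le2V$.

**Part (a).** We compare Schatten norms, as Balla et al. (2025) do for Boolean matrices without four-cycles. Let $G$ equal the sign of $D$ on $S$ and zero elsewhere. Then $\operatorname{tr}[(GG^t)^2]\le N_4$. Hölder's inequality for singular values, with (5), gives
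$$V^4=\langle G,D\rangle^4\le\operatorname{tr}[(GG^t)^2]\,\|D\|_*^2\,\|D\|_F^2\le2N_4\,dk\,V.$$
Hence $V\le m(2\chi)^{1/3}$, and $\|\hat B-B\|_1\le4gV$ gives the upper bound.

For the lower bound, let $E_h$ be the $h\times h$ matrix of ones and $H_r$ the adjacency matrix of the $r$-dimensional cube. Let $S$ have indicator $E_h\otimes I+I\otimes H_r$. The eigenvalues of $H_r$ are distributed as a sum $\xi$ of $r$ random signs. Therefore
$$\chi=\frac{h^{-1}\mathbb E(h+\xi)^4+(1-h^{-1})\mathbb E\xi^4}{(h+r)^3}=\frac{h^3+6hr+3r^2-2r}{(h+r)^3}.$$
Let $h,r\to\infty$ with $h/(h+r)\to f$, so that $\chi\to f^3$. The matrices $\pm g\,E_h\otimes I$ vanish outside $S$ and are feasible for $A=0$. Every estimate is at distance at least $gmh/(h+r)$ from one of them.

**Part (b).** Let
$$X=\sup_{\gamma_2(M)\le1}\sum_{ij}\big(1_S(i,j)-q_{ij}\big)|M_{ij}|.$$
Then $V\le\theta\|D\|_1+X$, so $\|\hat B-B\|_1\le4gX/(1-2\theta)$.

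We bound $\mathbb EX$ as in Srebro and Shraibman (2005). Let $\xi_{ij}$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb EX\le4\,\mathbb E\sup_{\gamma_2(M)\le1}\sum_S\xi_{ij}M_{ij}.$$
By Grothendieck's inequality, the supremum is at most twice the maximum over matrices $M_{ij}=a_iv_j$ with $a_i,v_j\in\{-1,1\}$. Given $S$, this is a maximum of $2^{d+k}$ sums of $m$ independent signs. Its expectation is at most $\sqrt{2m(d+k)\log2}$. Jensen's inequality completes the bound.

**Part (c).** Let $M_{ij}=r_i^{-1/2}$ on $S$ and zero elsewhere. Its rows have length at most one, so $\gamma_2(M)\le1$. The matrices $\pm gM$ are feasible for $A=0$, and $\|M\|_1=\sum_i\sqrt{r_i}$. Columns are treated in the same way.

**The inequality in Section 4.3.** Suppose a block $I\times J$ has density at least $\theta$ and contains $n$ pairs of $S$. The largest singular value of $1_S$ restricted to that block is at least $n/\sqrt{|I||J|}$, so the block contributes at least $\theta^2n^2$ to $N_4$. Over a block system, $\sum\sqrt n\le\sqrt{dk}$ by the Cauchy–Schwarz inequality. Hölder's inequality now gives
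$$\Big(\sum n\Big)^3\le\Big(\sum\sqrt n\Big)^2\sum n^2\le dk\,N_4/\theta^2.$$
Thus $s_\theta^3\le\chi/\theta^2$. $\square$
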